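\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algnewcommand\algorithmicinput{\textbf{Input:}}
\algnewcommand\Input{\item[\algorithmicinput]}
\algnewcommand\algorithmicoutput{\textbf{Output:}}
\algnewcommand\Output{\item[\algorithmicoutput]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\mathtt{diag}}

\title{A Short Proof of Polynomial-Time Strict Balancing\\
by a Two-Phase Osborne Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Osborne's iteration rescales a matrix one index at a time, aiming to give
each row the same norm as the corresponding column. Ostrovsky, Rabani, and
Yousefi proved that, with a suitable rule for choosing the index, it
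strictly $\eps$-balances an irreducible $n\times n$ matrix in any fixed
$L_p$ norm, $p<\infty$, within $\tilde{O}(\eps^{-2}n^9\log^2 w)$ steps.
Here $w$ is the sum of the magnitudes of the entries divided by the
smallest non-zero magnitude.

We give a short and elementary proof of this result by using a different
rule, a thresholded form of the two-phase schedule that Schulman and
Sinclair introduced for the $L_\infty$ norm. For irreducible matrices,
fixed $p$, and $\eps\le 1$, the proof gives the better bound of
$O(\eps^{-1}n^2\log w)$ steps, and it also covers finite precision
arithmetic. An appendix gives a condensed proof of the original bound for
the original rule, in exact arithmetic and for $\eps\le 1/2$.
\end{abstract}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

\paragraph{Problem statement and motivation.}
A square matrix is balanced in a given norm if, for each index $i$, row $i$
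and column $i$ have equal norms. It is strictly $\eps$-balanced if, for
each $i$, these two norms are within a factor of $1+\eps$ of each other.
To balance a matrix $A$ is to find a positive diagonal matrix $D$ for which
$DAD^{-1}$ has this property. The eigenvalues are unchanged, and they can
often be computed more accurately afterwards, so balancing is a routine
preprocessing step in numerical linear algebra.

The standard method is due to Osborne~\cite{Osborne}, and was extended to
general norms by Parlett and Reinsch~\cite{PR}. A step picks an index $i$
and changes the $i$-th entry of $D$ so that row $i$ and column $i$ get
equal norms. This may unbalance other indices. An implementation of the
iteration is a rule for picking the indices, and the question is whether
some rule reaches strict $\eps$-balance in polynomially many steps.

\paragraph{Our results.}
Ostrovsky, Rabani, and Yousefi~\cite[Theorem 1]{ORY17} answered this
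question for irreducible matrices in the $L_1$ norm, and hence in every
fixed $L_p$ norm with $p<\infty$. Their implementation, StrictBalance, takes
\begin{equation}\label{eq:old}
O\left(\eps^{-2}n^{9}\log(wn/\eps)\log w/\log n\right)\text{ steps and }
O\left(\eps^{-2}n^{10}\log(wn/\eps)\log w\right)\text{ operations}
\end{equation}
on $O(n\log w)$-bit numbers. (The parameter $w$ is defined in
Section~\ref{sec:prelim}.)

We prove all of these guarantees for a simpler implementation
(Theorem~\ref{thm:main}). For irreducible $A$ and $\eps\in(0,1]$, it needs
only $O(\eps^{-1}n^2\log w)$ steps. With rounding, it uses
$O(\eps^{-1}n^4\log w)$ floating point operations, and even the number of
\emph{bit} operations is within~\eqref{eq:old}. The proof relies on no
earlier result.

The theorem in~\cite{ORY17} is phrased as a statement about StrictBalance.
For readers who want the bounds~\eqref{eq:old} for that particular
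procedure, Appendix~\ref{app} proves them from first principles, for
$\eps\le 1/2$ and in exact arithmetic, which is the setting of the original
analysis. Theorem~\ref{thm:main} does not depend on the appendix.

\paragraph{Previous work.}
Osborne~\cite{Osborne} showed that his iteration converges in the $L_2$
norm, but gave no rate. Most quantitative results for finite $p$ concern
weak balance, where the imbalances are measured against the sum of all the
entries, so that a light index may remain far from balanced. Kalantari et
al.~\cite{KKS} reached weak balance in polynomial time with the ellipsoid
method. Ostrovsky et al.~\cite{ORY16} did so with Osborne's iteration, and
showed that any implementation may need $\Omega(1/\sqrt{\eps})$ steps.
Altschuler and Parrilo~\cite{AP} obtained nearly linear running time for
the random order, and Cai et al.~\cite{CAD} for the cyclic order. Both
papers refer to~\cite{ORY17} for strict balance, and we know of no other
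proof that an implementation of the iteration achieves it in polynomial
time for finite $p$. In the $L_\infty$ norm, Schulman and
Sinclair~\cite{SS} obtained strict balance, with high probability, in
$O(n^3\log(\varrho n/\eps))$ steps, where $\varrho$ is the initial
imbalance.

Several of our ingredients come from these and other works. The idea of
first moving the entries of $D$ in one direction only, and then in the
other direction only, is due to Schulman and Sinclair. So are the
observations, in the $L_\infty$ norm, that the second phase does not undo
the first~\cite[Proposition 4]{SS} and that the total movement in a phase
is bounded~\cite[Lemma 5]{SS}. Our Lemma~\ref{lm:mono} is the $L_1$
counterpart of the first observation, and Lemma~\ref{lm:count} is a
quantitative counterpart of the second. Monotonicity of the $L_1$ update
also appears in Fercoq~\cite[Proposition 3.3]{Fercoq}.
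Lemma~\ref{lm:spread} is standard~\cite{KKS,ORY16,AP}. Counting the
increases of a bounded label is familiar from push-relabel
algorithms~\cite{GT}.

\paragraph{Our contribution.}
The analysis in~\cite{ORY17} measures progress by the drop in the sum of
the entries. A step at a light index barely affects this sum. That analysis
therefore separates the indices by weight, contracts the heavy ones, and
keeps track of indices whose weight changes scale.

We measure progress by the entries of $D$. Balancing an index that is not
$\eps$-balanced changes its entry by a factor of more than $\sqrt{1+\eps}$,
however light the index is. In a one-directional phase these changes cannot
cancel, and they are confined to a range of $w^{O(n)}$. What is new here is
the observation that this count alone settles strict balancing for finite
$p$. No scales, contractions, or gradient estimates are needed, nor even
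the existence of an exact balancing.

\section{Preliminaries}\label{sec:prelim}

Let $A=(a_{ij})$ be an $n\times n$ matrix, $n\ge2$, and write
$[n]=\{1,\dots,n\}$. Signs do not affect the norms, and a diagonal entry
only brings the norms of its row and column closer in ratio. So we take $A$
to be non-negative with zero diagonal. Let $G_A$ be the digraph on $[n]$
with an arc $(i,j)$ whenever $a_{ij}>0$. We assume throughout that $A$ is
\emph{irreducible}, that is, $G_A$ is strongly connected. This is the usual
hypothesis: a balanceable matrix splits into irreducible blocks that can be
treated separately~\cite{KKS}.

Let $a_{\min}$ be the smallest non-zero entry and let
$w=\sum_{ij}a_{ij}/a_{\min}$. We normalize $A$ so that $a_{\min}=1$. There
are at least $n$ arcs, so $w\ge n$. We work in the $L_1$ norm. The $L_p$
iteration on $A$ is the $L_1$ iteration on $(a_{ij}^p)$, with $D^p$ in
place of $D$, and this substitution multiplies $\log w$ by at most $p$.

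The iteration maintains $D=\diag(d_1,\dots,d_n)$, starting from $D=I$. The
current matrix is $B=DAD^{-1}$, with entries $b_{ij}=a_{ij}d_i/d_j$. Put
$$
r_i=\sum_j b_{ij},\qquad c_i=\sum_j b_{ji},\qquad
\rho_i=\frac{c_i}{r_i},\qquad f=\sum_i r_i=\sum_i c_i .
$$

\begin{definition}
An index $i$ is \emph{$\eps$-balanced} if
$(1+\eps)^{-1}\le\rho_i\le1+\eps$. The matrix $B$ is \emph{strictly
$\eps$-balanced} if this holds for all $i\in[n]$.
\end{definition}

Multiplying $d_i$ by $\lambda$ multiplies row $i$ by $\lambda$ and divides
column $i$ by $\lambda$. Osborne's \emph{balancing step} at $i$ uses
$\lambda=\sqrt{\rho_i}$. To accommodate rounding we also allow steps that
stop short. We call the multiplication a \emph{raise} of $i$ if
$1<\lambda\le\sqrt{\rho_i}$, and a \emph{lowering} of $i$ if
$\sqrt{\rho_i}\le\lambda<1$.

\begin{lemma}\label{lm:spread}
After any sequence of raises and lowerings starting from $D=I$, we have
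$f\le w$, and $d_i/d_j\le w^{n}$ for all $i,j\in[n]$.
\end{lemma}

\begin{proof}
Initially $f=w$. A step at $i$ changes $f$ by
\begin{equation}\label{eq:change}
(\lambda-1)r_i+(\lambda^{-1}-1)c_i=
\frac{r_i}{\lambda}\,(\lambda-1)(\lambda-\rho_i),
\end{equation}
which is at most $0$ because $\lambda$ lies between $1$ and $\rho_i$.
Hence every arc $(i,j)$ satisfies $d_i/d_j\le b_{ij}\le f\le w$. For
arbitrary $i$ and $j$, multiply these inequalities along a simple directed
path from $i$ to $j$.
\end{proof}

\section{Strict Balancing}\label{sec:strict}

Our implementation is the procedure TwoPhase (Algorithm~\ref{alg}). When
several indices pass the test of a loop, any one of them may be chosen.

\begin{algorithm}[ht]
\caption{TwoPhase($A$, $\eps$)}\label{alg}
\begin{algorithmic}[1]
\Input{An irreducible matrix $A$, and $\eps\in(0,1]$}
\Output{A strictly $\eps$-balanced matrix $DAD^{-1}$}
\State $D\gets I$
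\State \textbf{while} some $i$ has $c_i>(1+\eps)\,r_i$ \textbf{do}
       balance $i$ \Comment{raising phase}
\State \textbf{while} some $i$ has $r_i>(1+\eps)\,c_i$ \textbf{do}
       balance $i$ \Comment{lowering phase}
\State \textbf{return} $DAD^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A$ be irreducible and let $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] TwoPhase($A$, $\eps$) makes at most
$$
\frac{8n^2\ln w}{\ln(1+\eps)}=O\left(\eps^{-1}n^2\log w\right)
$$
balancing steps, and its output is strictly $\eps$-balanced.
\item[(b)] A rounded version of TwoPhase finds $D$ such that $DAD^{-1}$ is
strictly $\eps$-balanced in $O(\eps^{-1}n^2\log w)$ steps. It uses
$O(\eps^{-1}n^4\log w)$ arithmetic operations, including square roots, on
floating point numbers of $O(\log(\eps^{-1}n\log w))$ bits. These
operations cost $O(\eps^{-2}n^5\log^2w)$ bit operations in total.
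\end{enumerate}
\end{theorem}

We need two lemmas. The first describes the effect of a single step, and
the second bounds the length of a phase.

\begin{lemma}\label{lm:mono}
A raise of $i$ leaves $\rho_i\ge1$ and does not decrease $\rho_j$ for any
$j\ne i$. A lowering of $i$ leaves $\rho_i\le1$ and does not increase
$\rho_j$ for any $j\ne i$.
\end{lemma}

\begin{proof}
After a raise, the ratio at $i$ is $\rho_i/\lambda^2\ge1$. Let $j\ne i$.
The only affected entry of column $j$ is $b_{ij}$, which is multiplied by
$\lambda>1$. The only affected entry of row $j$ is $b_{ji}$, which is
divided by $\lambda$. So $c_j/r_j$ does not decrease. For a lowering,
reverse the inequalities.
\end{proof}

\begin{lemma}\label{lm:count}
Let $\alpha>1$. In a sequence of raises and lowerings starting from $D=I$,
consider a run of consecutive raises with factors at least $\alpha$, or of
consecutive lowerings with factors at most $1/\alpha$. Over the run, each
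$d_i$ changes by a factor of at most $w^{2n}$, and the run has at most
$2n^2\ln w/\ln\alpha$ steps.
\end{lemma}

\begin{proof}
By passing to prefixes, it suffices to treat finite non-empty runs.
Consider a run of raises. Just before its last step, the index about to be
raised has $c_i>r_i$. Since $\sum_jc_j=\sum_jr_j$, some other index $j$ has
$\rho_j<1$ at that moment. By Lemma~\ref{lm:mono}, an index that has been
raised keeps a ratio of at least $1$ for the rest of the run. So $j$ is
never raised in the run, and $d_j$ is constant. In a run of lowerings, the
same argument with the inequalities reversed gives a constant $d_j$.

By Lemma~\ref{lm:spread}, every $d_i$ stays in the fixed interval
$[w^{-n}d_j,\,w^nd_j]$. Each step at $i$ moves $d_i$ by a factor of at
least $\alpha$, always in the same direction. Hence there are at most
$2n\ln w/\ln\alpha$ steps at each of the $n$ indices.
\end{proof}

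\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Each phase is a run as in Lemma~\ref{lm:count}, with
$\alpha=\sqrt{1+\eps}$. This gives the bound on the number of steps. When
the raising phase ends, $\rho_i\le1+\eps$ for all $i$. By
Lemma~\ref{lm:mono}, lowerings preserve this condition. When the lowering
phase ends, we also have $\rho_i\ge(1+\eps)^{-1}$ for all $i$.

(b) Let $\delta$ be the power of two in $(\eps/16,\eps/8]$, so that
$(1+\delta)^4\le e^{\eps/2}\le1+\eps$. An exact balancing step would
replace $d_i$ by
$$
y_i=d_i\sqrt{\rho_i}=
\left(\frac{\sum_ja_{ji}d_j}{\sum_ja_{ij}/d_j}\right)^{1/2}.
$$
Before each test, evaluate this formula afresh for all $i$ from $A$ and the
stored $D$, using directed rounding to get bounds $y_i^-\le y_i\le y_i^+$.
This takes $O(n^2)$ operations. The formula has no subtractions, and each
evaluation involves $O(n)$ roundings, including those of the entries of
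$A$. So mantissas of $O(\log(n/\eps))$ bits guarantee
$y_i^+\le(1+\delta)y_i^-$. The two phases become
\begin{quote}
\textbf{while} some $i$ has $y_i^->(1+\delta)\,d_i$ \textbf{do}
$d_i\gets y_i^-$;\\
\textbf{while} some $i$ has $d_i>(1+\delta)\,y_i^+$ \textbf{do}
$d_i\gets y_i^+$.
\end{quote}
The tests can be made exactly with $O(\log(1/\delta))$ extra bits. The
phases are runs as in Lemma~\ref{lm:count}, with $\alpha=1+\delta$, which
gives the bounds on steps and on arithmetic operations. When the first
phase ends, $y_i\le(1+\delta)^2d_i$ and so $\rho_i\le1+\eps$ for all $i$.
Lowerings preserve this. When the second phase ends,
$d_i\le(1+\delta)^2y_i$ and so $\rho_i\ge(1+\eps)^{-1}$ for all $i$.

By Lemma~\ref{lm:count}, every $d_i$ stays in $[w^{-2n},w^{2n}]$, so
exponents of $O(\log(n\log w))$ bits suffice. A number thus has
$k=O(\log(\eps^{-1}n\log w))$ bits. By the schoolbook methods, an
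arithmetic operation costs $O(k^2)=O(\eps^{-1}n\log w)$ bit operations,
and the last claim follows.
\end{proof}

\appendix
\section{The Procedure StrictBalance}\label{app}

Here we prove~\eqref{eq:old} for the rule of~\cite{ORY17}. The outline and
the estimate in Lemma~\ref{lm:phase} are from that paper. We shorten the
argument in two places. Lemma~\ref{lm:gap}, which is proved
in~\cite{ORY16} by decomposing flows into cycles, gets a direct proof. In
Lemma~\ref{lm:light}, one invariant controls the weight that an index can
lose in all later phases together.

Let $W_i=r_i+c_i$ and $\gamma_i=(\sqrt{r_i}-\sqrt{c_i})^2$.
By~\eqref{eq:change}, balancing $i$ decreases $f$ by $\gamma_i$. Also,
\begin{equation}\label{eq:gamma}
(r_i-c_i)^2=\gamma_i\left(\sqrt{r_i}+\sqrt{c_i}\right)^2\le2\gamma_iW_i .
\end{equation}
For $S\subseteq[n]$, define
$$
F_S=f-\sum_{i,j\in S}b_{ij},\qquad
g_S=\sum_{i\notin S}|r_i-c_i|+\Big|\sum_{i\in S}(r_i-c_i)\Big| .
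$$
In the terms of~\cite{ORY17}, these are the objective and the $L_1$ norm of
its gradient for the graph with $S$ contracted to one node. By
Lemma~\ref{lm:spread}, all non-zero entries of $B$ lie in $[w^{-n},w]$, and
so does $F_S$ when $S\ne[n]$.

Let $\eta=\eps^2/(64n^4)$. StrictBalance starts with $S=\emptyset$ and
$\tau_1=0$. As long as $S\ne[n]$ and $B$ is not strictly $\eps$-balanced,
it runs the next phase $s=1,2,\dots$, which has two parts.
\begin{enumerate}
\item While $g_S>\eta F_S$: balance an index $i\notin S$ with the largest
$\gamma_i$, then remove from $S$ every $j$ that was added in phase $s-1$
and now has $W_j<\tau_s$.
\item Set $\tau_{s+1}=F_S/(4n^3)$, then add to $S$ every $j\notin S$ with
$W_j\ge\tau_{s+1}$.
\end{enumerate}
Let $S_s$ be the set $S$ when part 1 of phase $s$ ends. Then
$\emptyset=S_1\subseteq S_2\subseteq\cdots$, and no index of $S_s$ is
balanced in phase $s$ or later.

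\begin{theorem}[Ostrovsky et al.~\cite{ORY17}]\label{thm:old}
Let $A$ be irreducible and let $\eps\in(0,1/2]$. In exact arithmetic,
StrictBalance outputs a strictly $\eps$-balanced matrix within the numbers
of steps and operations given in~\eqref{eq:old}.
\end{theorem}

The magnitudes of the entries span $O(n\log w)$ binary positions. We claim
the word size for StrictBalance only in this sense: like the original
proof, this appendix does not analyze rounding.

\begin{lemma}\label{lm:gap}
No change to the values $d_i$, $i\notin S$, decreases $f$ by more than
$ng_S/2$.
\end{lemma}

\begin{proof}
Suppose that each $d_i$ is multiplied by $e^{x_i}$, where $x_i=0$ on $S$.
Place the $x_i$ on the real line, shrink to $1$ every gap longer than $1$
between consecutive points, and translate the resulting points $z_i$ into
$[-n/2,n/2]$. Then $z$ is constant on $S$. If $x_j\ge x_i$ then
$z_j-z_i\ge\min\{1,x_j-x_i\}$, and otherwise $z_j-z_i\ge x_j-x_i$. As
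$1-e^{-u}\le\min\{1,u\}$ for all real $u$, the decrease in $f$ is
\[
\sum_{ij}b_{ij}\left(1-e^{x_i-x_j}\right)\le\sum_{ij}b_{ij}(z_j-z_i)
=\sum_iz_i(c_i-r_i)\le\frac n2\,g_S.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:phase}
A phase has $O(\eps^{-2}n^8\log(wn/\eps))$ balancing steps.
\end{lemma}

\begin{proof}
During part 1 the set $S$ only shrinks, so it takes at most $n$ values. Fix
one of them. Let $\Gamma\le w$ be the current $f$ minus its infimum over
all positive values of $d_i$, $i\notin S$. A step decreases $\Gamma$ by
$\gamma=\max_{i\notin S}\gamma_i$. We have
$g_S\le2\sum_{i\notin S}|r_i-c_i|$ and $\sum_{i\notin S}W_i\le2F_S$, so
Cauchy-Schwarz and~\eqref{eq:gamma} give $g_S^2\le16n\gamma F_S$. Before
each step $g_S>\eta F_S$, and therefore, using Lemma~\ref{lm:gap},
$$
\Gamma\ge\gamma\ge\frac{\eta\,g_S}{16n}\ge
\max\left\{\frac{\eta\,\Gamma}{8n^2},\ \frac{\eta^2w^{-n}}{16n}\right\}.
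$$
Thus each step multiplies $\Gamma$ by at most $1-\eta/(8n^2)$, and steps
occur only while $\Gamma\ge\eta^2w^{-n}/(16n)$. The number of steps with
this $S$ is at most
$1+8n^2\eta^{-1}\ln(16nw^{n+1}/\eta^2)=O(\eps^{-2}n^7\log(wn/\eps))$.
\end{proof}

\begin{lemma}\label{lm:light}
For $s\ge2$, we have $F_{S_s}\le n\tau_s$ already at the start of phase
$s$. Moreover, $\tau_{s+1}\le\tau_s/(4n^2)$.
\end{lemma}

\begin{proof}
Let $f_0$ be the value of $f$ at the start of the phase. Throughout part 1,
$$
f_0-\sum_{i,j\in S}b_{ij}\le(n-|S|)\,\tau_s .
$$
This holds at the start, since every $i\notin S$ has $W_i<\tau_s$. A
balancing step changes neither side, and removing $j$ from $S$ adds at most
$W_j<\tau_s$ to the left side. Entries within $S_s$ do not change during
the phase, so the final left side is the initial value of $F_{S_s}$. For
the same reason $F_{S_s}$, like $f$, does not increase during the phase.
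Hence $\tau_{s+1}\le n\tau_s/(4n^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:old}]
For $s\ge2$ we have $w^{-n}\le4n^3\tau_s\le w$. So by Lemma~\ref{lm:light}
there are $O(n\log w/\log n)$ phases, and Lemma~\ref{lm:phase} gives the
bound on steps. Updating all the quantities takes $O(n)$ operations per
step, and $O(n^2)$ for each of the $O(n)$ changes of $S$ in a phase. This
gives the bound on operations.

It remains to check the output when the procedure stops with $S=[n]$, say
after phase $t$. Put $S_{t+1}=[n]$, fix $i$, and let $s\ge2$ be least with
$i\in S_s$. If $s\ge t$, then $W_i\ge\tau_s$ in the output. If $s<t$, then
$W_i\ge\tau_s$ at the end of phase $s$. Later steps alter only the entries
counted in $F_{S_{s+1}}$, which at that moment sum to at most
$n\tau_{s+1}\le\tau_s/2$ by Lemma~\ref{lm:light}. In both cases
$W_i\ge\tau_s/2$ in the output.

At the end of phase $s-1$ we had
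$g_{S_{s-1}}\le\eta F_{S_{s-1}}=4n^3\eta\tau_s$. All later steps avoid
$S_{s-1}$, and so would one more balancing step at $i$. None of these steps
increases $f$, so Lemma~\ref{lm:gap} shows that in the output
$$
\gamma_i\le2n^4\eta\,\tau_s=\eps^2\tau_s/32\le\eps^2W_i/16 .
$$
By~\eqref{eq:gamma},
$|r_i-c_i|\le\eps W_i/\sqrt8\le\eps(r_i+c_i)/(2+\eps)$, which says that $i$
is $\eps$-balanced.
\end{proof}

\end{document}
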